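\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}

\title{Separating timing from amplitude variability in multivariate periodic data by the mean and squared-residual curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A periodic multivariate record, such as that of a sensor worn by a swimmer, can be summarized in each dimension by a mean curve and a curve of mean squared residuals. Double partition clustering reads the first as the stroke pattern and the second as its repeatability. Timing errors affect both, and can by themselves make the two partitions dependent. We ask whether the two curves suffice to recover the true pattern, the distribution of the timing error and the variance function of the amplitude noise, when all three are unknown. For generic patterns of Fourier degree $d$ in at least two dimensions, they do if and only if the variance function is restricted to degree at most $d-2$. At degree $d-1$ the only ambiguity, besides the time origin, is a wrapped Cauchy factor. For patterns with infinitely many harmonics the threshold disappears: almost every path of the usual smooth periodic Gaussian processes, and a generic $C^r$ pattern, is identified under a variance function of any unknown finite degree. No alignment of cycles, no covariance across times or dimensions, and no parametric timing model is used. In finite degree, we give a closed-form, asymptotically normal estimator.
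\end{abstract}

\section{Introduction}
The strokes of a swimmer differ from each other in two ways. A movement can be stronger or weaker than usual, and it can come early or late. We call the first effect amplitude noise and the second timing jitter. They point to different technical faults, so an automatic assessment of a swimmer should tell them apart.

\citet{bouvet} describe each swimmer by two Fourier decompositions, one of the recorded signal and one of the squared residuals. They cluster the two sets of coefficients with two dependent partitions, and find that jerky strokes are the hardest to repeat. However, jitter flattens the mean curve and adds variance where the pattern is steep. Two swimmers with the same timing precision and the same amplitude noise can thus fall into different repeatability classes. This raises a question about the two decompositions: do they contain enough information to undo the jitter?

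The separation of phase and amplitude is a classical difficulty of functional data analysis \citep{marron}, and is usually attempted by aligning individual curves. With general warping maps, \citet{chakraborty} prove identifiability from the law of the whole process when the amplitude has rank one, and give counterexamples of rank two. Jitter is also familiar in waveform metrology \citep{gans}, where it can be corrected by recording reference sinusoids \citep{hale}. When it is small, its variance can be approximated by regressing squared residuals on the squared slope of the template (see \citet{guillochon} for a recent use). This linearization does not settle identifiability.

Two groups of exact results are closer to our objective. The first concerns multireference alignment. \citet[Theorem IV.1]{abbe} show that a discrete signal with non-vanishing Fourier transform and an aperiodic shift distribution are determined, up to a shift, by the mean and the full second-moment matrix. \citet{bendory} obtain an analogue for band-limited signals under three-dimensional rotations. These results require each copy to be moved rigidly, and the noise covariance to be subtracted. We use only the diagonal of the second-moment matrix, corrupted by an unknown variance function, and the jitter may vary within a cycle. In exchange, we need two dimensions and non-vanishing Fourier coefficients for the jitter. The second group concerns regression with Berkson errors, of which jitter is an instance. \citet{wang} estimates parametric models from two conditional moments. \citet{schennach} obtains nonparametric identification from the joint distribution of the response and an auxiliary variable, under independence and injectivity assumptions. Our second dimension plays a similar role, but we use only its marginal mean and variance. We know of no earlier result that identifies both a nonparametric pattern and a nonparametric jitter law from these curves.

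In this article, we determine the exact degree of the amplitude variance up to which the separation is possible, and we describe what is lost at the next degree (Theorem~\ref{th:finite}). We then prove identifiability for patterns with infinitely many harmonics (Theorem~\ref{th:infinite}). This rests on a rigidity property of random Fourier series: a Fourier multiplier without zeros that commutes with squaring on two independent smooth series must be a translation, even if it is chosen after seeing them.

Section~\ref{sec:data} describes the records and their two summaries. Section~\ref{sec:model} introduces the jitter model and states the identifiability results. Section~\ref{sec:est} deals with estimation. Section~\ref{sec:num} works out an example, Section~\ref{sec:swimu} returns to the swimming study, and Section~\ref{sec:conc} lists the cases left open. Proofs are in the Appendix.

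\section{Description of the records}\label{sec:data}
The SWIMU data of \citet{bouvet} consist of 68 front-crawl laps, each recorded in $J=6$ dimensions (three accelerations and three angular velocities). All dimensions come from one sensor, so it is natural to give them a common timing error.

We consider one record $X(t)=(X_1(t),\ldots,X_J(t))$, with time rescaled so that the stroke period is $2\pi$. The two decompositions of \citet{bouvet} give the Fourier coefficients of
$$m_j(t)=\E X_j(t)\quad\text{and}\quad s_j(t)=\E\big[(X_j(t)-m_j(t))^2\big].$$

We write $\wh f(k)=(2\pi)^{-1}\int_0^{2\pi} f(t)e^{-\ii kt}dt$ for a function and $\wh\kappa(k)=\int e^{-\ii kt}\kappa(dt)$ for a probability measure on the circle, and we set $\|f\|_2^2=\sum_k|\wh f(k)|^2$. The space of real trigonometric polynomials of degree at most $d$ is $\cP_d$. For $0<\rho<1$, the wrapped Cauchy law $C_\rho$ is defined by $\wh C_\rho(k)=\rho^{|k|}$.

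\section{Model-based approach for separating timing and amplitude variability}\label{sec:model}
We first express the two curves in terms of the unknowns. We then treat finite and infinite Fourier expansions in turn.

\subsection{Jitter model on the two curves}
We suppose that
\begin{equation}\label{eq:model}
X_j(t)=f_j(t-\tau(t))+e_j(t),\qquad j=1,\ldots,J.
\end{equation}
The pattern $f=(f_1,\ldots,f_J)$ is continuous and periodic. The jitter $\tau(t)$ has the same law $\kappa$ modulo $2\pi$ at every $t$. The amplitude noise satisfies $\E[e_j(t)\mid\tau(t)]=0$ and has a periodic variance $v_j(t)$. Nothing is assumed on the dependence across times, or between the noises of different dimensions. Thus \eqref{eq:model} covers a rigid shift of each cycle, independent errors at each frame, and stationary warping. It gives
\begin{equation}\label{eq:curves}
m_j=\kappa*f_j\quad\text{and}\quad s_j+m_j^2=\kappa*f_j^2+v_j.
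\end{equation}
The average of $f_j$ equals that of $m_j$ and has no effect on $s_j$, so all patterns are taken to have average zero. We put
$$a_{jk}=\wh{f_j}(k)\quad\text{and}\quad c_{jk}=\wh{f_j^2}(k)=\sum_{p+q=k}a_{jp}a_{jq}.$$

The following elementary lemma, an exact form of the usual slope approximation, shows how jitter ties the two curves together.
\begin{lemma}\label{lem:jerk}
If $\wh\kappa$ has no zero, then $\wh s_j(0)=\wh v_j(0)+\sum_{k}(|\wh\kappa(k)|^{-2}-1)|\wh m_j(k)|^2$. If $\kappa$ is a wrapped normal law with variance parameter $\varsigma^2$, then $\wh s_j(0)\geq\wh v_j(0)+\varsigma^2\|m_j'\|_2^2$.
\end{lemma}

Two triples $(f,\kappa,v)$ and $(g,\lambda,w)$ are \emph{equivalent} if they give the same curves $m$ and $s$. Every triple is equivalent to its \emph{shifts} $(f(\cdot+t_0),\kappa*\delta_{t_0},v)$. It is also equivalent to $(m,\delta_0,s)$, so some restriction on the amplitude variance is unavoidable. We take it to be a trigonometric polynomial, as \citet{bouvet} do for the total variance.

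\subsection{Patterns with finitely many harmonics}
Let $d\geq2$ and $h\geq 0$. The model $\cM(d,h)$ consists of the triples with $f_j\in\cP_d$, $v_j\in\cP_h$, $v_j\geq0$ and $\kappa$ arbitrary. Only the coefficients $\wh\kappa(k)$ with $|k|\leq2d$ enter \eqref{eq:curves}. For $J\geq2$, we call $f$ \emph{regular} if $a_{1k}\neq0$ for $1\leq k\leq d$, if $c_{1d}\neq0$, and if
$$\Delta_k:=a_{1d}a_{1,k-d}\,c_{2k}-a_{2d}a_{2,k-d}\,c_{1k}\neq0\qquad\text{for } d<k\leq2d-2.$$
These are non-zero polynomials in the $a_{jk}$, $1\leq k\leq d$. Indeed, $\Delta_k=2d-1-k$ when $a_{2d}=0$ and all the other coefficients equal one. Hence almost every pattern is regular.

\begin{theorem}\label{th:finite}
Let $(f,\kappa,v)\in\cM(d,h)$. In (i) and (ii), suppose that $J\geq2$, that $f$ is regular, that $\wh\kappa(k)\neq0$ for $|k|\leq2d$, and that $(g,\lambda,w)\in\cM(d,h)$ is equivalent to $(f,\kappa,v)$.
\begin{enumerate}
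\item[(i)] If $h\leq d-2$, there is $t_0$ such that $g=f(\cdot+t_0)$, $w=v$, and $\wh\lambda(k)=e^{-\ii kt_0}\wh\kappa(k)$ for $|k|\leq2d$.
\item[(ii)] If $h=d-1$, there are $t_0$ and $\rho>0$ such that, for $|k|\leq2d$,
$$\wh g_j(k)=\rho^{-|k|}e^{\ii kt_0}\wh f_j(k)\quad\text{and}\quad\wh\lambda(k)=\rho^{|k|}e^{-\ii kt_0}\wh\kappa(k).$$
\item[(iii)] Let $h\geq d-1$, $f\neq0$ and all $v_j>0$, with any $J$ and any $\kappa$. For every $\rho<1$ close enough to one, $\cM(d,h)$ contains an equivalent triple with jitter law $\kappa*C_\rho$. No two of the resulting patterns are translates.
\item[(iv)] Let $J=1$ and $h\geq1$. For almost every $f$, every $v>0$ and every $\kappa$ with a density bounded away from zero, $\cM(d,h)$ contains infinitely many equivalent triples, no two of whose patterns are translates.
\end{enumerate}
\end{theorem}

Thus a second dimension raises the admissible degree from at most zero to $d-2$, and further dimensions cannot raise it again. The obstruction is that Cauchy jitter, acting on a pattern of degree $d$, creates a variance curve of degree at most $d-1$.

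\subsection{Patterns with infinitely many harmonics}
The proof of Theorem~\ref{th:finite} starts from the highest harmonic, which a real stroke need not have. We now show that identifiability does not depend on this truncation. We keep the independent Gaussian coefficients used within clusters by \citet{bouvet}, and take infinitely many of them:
\begin{equation}\label{eq:gauss}
a_{jk}=\mu_{jk}+\sigma_k\xi_{jk}\quad(k\geq1),\qquad \sigma_k>0,\qquad\sum_k\sigma_k<\infty,\qquad\sup_{j,k}\frac{|\mu_{jk}|}{\sigma_k}<\infty.
\end{equation}
Here the $\xi_{jk}$ are independent with density $\pi^{-1}e^{-|x|^2}$ on $\mathbb{C}$, and $a_{j,-k}=\overline{a_{jk}}$. With $\gamma_k^2=\sum_{0<p<k/2}\sigma_p^2\sigma_{k-p}^2$, our smoothness assumption is
\begin{equation}\label{eq:smooth}
\sum_{k\geq3}(\sigma_k/\gamma_k)^\beta<\infty\quad\text{for some }0<\beta<2J-2.
\end{equation}
For every $J\geq2$ and $c>0$, it holds for the periodized squared-exponential covariance, where $\sigma_k=e^{-ck^2}$. It also holds for the covariance $\exp(c\cos(t-t'))$, where $\sigma_k^2\asymp(c/2)^k/k!$ and $\sigma_k^2/\gamma_k^2=O(2^{-k})$. For $J\geq3$, it holds for $\sigma_k=e^{-ck}$, where $\sigma_k^2/\gamma_k^2\asymp1/k$.

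\begin{theorem}\label{th:infinite}
Under \eqref{eq:gauss} and \eqref{eq:smooth}, the pattern $f$ has the following property with probability one. Let $\kappa$ be any law such that $\wh\kappa$ has no zero, let $\lambda$ be any law, and let $g$ be any continuous pattern. Let the $v_j$ and $w_j$ be non-negative trigonometric polynomials of any degrees. If $(g,\lambda,w)$ is equivalent to $(f,\kappa,v)$, then it is a shift of $(f,\kappa,v)$.
\end{theorem}

The exceptional set of patterns does not depend on $\kappa$ or $v$, the competing pattern need not be smooth, and the whole jitter law is identified. The conclusion extends at once to finite mixtures of such Gaussian laws.

We now state the rigidity property behind this result. A \emph{multiplier} is a complex sequence $T=(T_k)_{k\in\mathbb{Z}}$ with $T_0=1$ and $T_{-k}=\overline{T_k}$. It is a \emph{translation} if $T_k=e^{\ii kt_0}$. Let $Tf_j$ have coefficients $T_ka_{jk}$ and, when it is square integrable, let
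\begin{equation}\label{eq:Q}
Q_k(T,f_j)=\wh{(Tf_j)^2}(k)-T_kc_{jk}=\sum_{p+q=k}(T_pT_q-T_k)\,a_{jp}a_{jq}.
\end{equation}

\begin{lemma}\label{lem:rigid}
Under \eqref{eq:gauss} and \eqref{eq:smooth}, with probability one, $a_{1k}\neq0$ for all $k\neq0$ and the following holds. If $T$ is a multiplier such that, for every $j$, $Tf_j$ is bounded and $Q_k(T,f_j)=0$ for all large $|k|$, then $T$ is a translation or has finite support.
\end{lemma}

This lemma also covers patterns of finite smoothness, with genericity in the sense of Baire.

\begin{corollary}\label{cor:baire}
Let $J\geq2$ and let $r\geq1$ be an integer. For every $f$ in a dense $G_\delta$ subset of the space of $C^r$ patterns, the property in Theorem~\ref{th:infinite} holds with $g$ ranging over all Lipschitz patterns.
\end{corollary}

\section{Estimation}\label{sec:est}
\subsection{Closed-form inversion of the two curves}
We work under the assumptions of Theorem~\ref{th:finite}(i), and fix the time origin by $\wh\kappa(1)>0$. The inputs are the Fourier coefficients $y_{jk}$ of $m_j$ and $u_{jk}$ of $s_j+m_j^2$, where $m_j$ has been centered. The procedure treats one harmonic at a time, like the frequency marching of \citet{bendory}. It runs downwards, because the low harmonics are corrupted by $v$.

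\noindent\textbf{Step 1.} Set $x_d=x_{d-1}=1$ and $B_k(p)=u_{2k}y_{1p}y_{1,k-p}-u_{1k}y_{2p}y_{2,k-p}$. For $l=d-2,\ldots,1$, compute
$$x_l=-\frac{1}{2B_{d+l}(d)}\sum_{p=l+1}^{d-1}x_px_{d+l-p}B_{d+l}(p).$$
\textbf{Step 2.} With $E_k=\sum_{p=1}^{k-1}x_px_{k-p}y_{1p}y_{1,k-p}$, define $\alpha$ and $\zeta$ by
$$\alpha=\frac{u_{1d}}{E_d},\qquad|\zeta|^2=\frac{|u_{1,d-1}-\alpha E_{d-1}|}{2|\alpha x_1y_{11}y_{1d}|},\qquad\arg\zeta=-\arg(\alpha x_1).$$
\textbf{Step 3.} For $1\leq k\leq d$, return $\wh\kappa(k)=(\alpha\zeta^kx_k)^{-1}$ and $a_{jk}=y_{jk}/\wh\kappa(k)$. Compute the $c_{jk}$, and return
$$\wh\kappa(k)=\frac{\sum_j\overline{c_{jk}}\,u_{jk}}{\sum_j|c_{jk}|^2}\quad(d<k\leq2d),\qquad\wh v_j(k)=u_{jk}-\wh\kappa(k)c_{jk}\quad(0\leq k\leq h).$$

\begin{lemma}\label{lem:est}
This procedure returns the true coefficients in $O(Jd^2)$ operations. Suppose that $N$ independent and identically distributed cycles with finite fourth moments are observed on a fixed grid of at least $4d+1$ equispaced phases. Fit $m_j$ by least squares in $\cP_d$, and fit $s_j$ by least squares of the squared residuals in $\cP_{2d}$. The procedure applied to these fits is $\sqrt N$-consistent and asymptotically normal.
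\end{lemma}

The procedure divides by high-order coefficients, so its variance can be large. We make no claim of efficiency.

\subsection{Double partition of the corrected coefficients}
Consider a population of swimmers with random triples in $\cM(d,h)$, where $J\geq2$ and $h\leq d-2$. Suppose that the coefficients of $f$ have a density, and that $\kappa$ almost surely satisfies the above conditions. By Lemma~\ref{lem:est}, $(f,v)$ is almost surely a fixed function of $(m,s)$. Hence the law of the two curves determines the law of $(f,v)$, however the jitter law varies between swimmers. Any identifiable double partition mixture for the coefficients of $(f,v)$ therefore remains identifiable under unknown individual jitter. This includes the joint class probabilities.

\section{Numerical illustration}\label{sec:num}
The following example is computed exactly. Let $d=2$ and $b>0$, and take in each dimension
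$$f_j(t)=2\cos t+2b\cos2t,\qquad\kappa=C_{1/2},\qquad v_j=1.$$
Then \eqref{eq:curves} gives
$$m_j(t)=\cos t+\tfrac b2\cos2t\quad\text{and}\quad s_j(t)=\tfrac52+\tfrac{15}8b^2+\tfrac32b\cos t.$$
Let a population consist of a smooth class with $b=1/2$ and a jerky class with $b=2$. Their average squared residuals are $95/32$ and $10$. There are two mean curves and two variance curves, and the two partitions coincide. Yet all swimmers have the same timing law and the same amplitude noise.

With $h=1$, this population cannot be distinguished from one with perfect timing and amplitude variances $s_j$, as in Theorem~\ref{th:finite}(ii). With $h=0$, it can. We have $y_{11}=1/2$, $y_{12}=b/4$, $u_{11}=b$ and $u_{12}=1/4$, so Step 2 gives $\alpha=1$ and $\zeta=2$. Step 3 returns $\wh\kappa(k)=2^{-k}$ and $v_j=1$ in both classes.

\section{Consequences for the analysis of SWIMU data}\label{sec:swimu}
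We have not reanalyzed the records, and we only comment on the published results. In \citet{bouvet}, the low-repeatability class contains 9 of the 13 jerky laps and 9 of the 55 others. The jerk cost, which is $\|m_j'\|_2^2$ up to a constant, is about fifteen times larger in the jerky class on the longitudinal axis. By Lemma~\ref{lem:jerk}, a jitter common to all swimmers would favor an association in this direction. The association alone therefore does not show that jerky swimmers control their timing or their amplitude less precisely.

Theorem~\ref{th:finite} indicates where to look. Suppose that $m$ is regular and that every $s_j$ has degree at most $d-2$. Applying (i) to $(m,\delta_0,s)$ shows that any explanation in $\cM(d,d-2)$ has $|\wh\kappa(1)|=1$, which means perfect timing. Within this model, jitter thus always leaves a trace in the harmonics $d-1,\ldots,2d$ of the squared residuals. The published analysis selects degrees 12 to 18 for the mean and only 8 to 12 for the squared residuals. A study of timing should also examine the higher harmonics, even if they contribute little to prediction.

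\section{Conclusion}\label{sec:conc}
The two curves used in double partition clustering generically determine the pattern, the jitter and the amplitude variance, provided that two dimensions share their timing error. In finite degree, the exact condition is $h\leq d-2$. For smooth patterns with infinitely many harmonics, any finite $h$ is allowed and need not be known.

Three cases are left open. We have not settled uniqueness for one dimension with constant amplitude variance. For patterns of finite smoothness, we prove Baire genericity, but not an almost sure statement under polynomially decaying $\sigma_k$. Finally, the jitter law is assumed not to depend on time, which excludes a drift of the stroke rate due to fatigue.

\appendix
\section{Proofs}
We start with a common reduction. Given $h$, let
$$A_k(f)=\big(a_{jk},\ \mathbf{1}_{\{|k|>h\}}c_{jk}\big)_{j\leq J}\in\mathbb{C}^{2J}.$$
If $(f,\kappa,v)$ and $(g,\lambda,w)$ are equivalent and $v_j,w_j\in\cP_h$, then \eqref{eq:curves} gives $\wh\kappa(k)A_k(f)=\wh\lambda(k)A_k(g)$. Whenever the left side is non-zero, we have $\wh\lambda(k)\neq0$ and
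\begin{equation}\label{eq:red}
A_k(g)=T_kA_k(f),\quad\text{where }T_k=\wh\kappa(k)/\wh\lambda(k)\neq0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:jerk}]
Averaging \eqref{eq:curves} gives $\wh s_j(0)=\wh v_j(0)+\|f_j\|_2^2-\|m_j\|_2^2$, and $a_{jk}=\wh m_j(k)/\wh\kappa(k)$. In the normal case, $|\wh\kappa(k)|^{-2}-1=e^{\varsigma^2k^2}-1\geq\varsigma^2k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
\emph{Parts (i) and (ii).} Here $h\leq d-1$. Regularity, together with $c_{1,2d-1}=2a_{1d}a_{1,d-1}$ and $c_{1,2d}=a_{1d}^2$, shows that $A_k(f)\neq0$ for $1\leq k\leq2d$. So \eqref{eq:red} defines $T_k\neq0$ for $0<|k|\leq2d$. We have $g_j=Tf_j$, and $Q_k(T,f_j)=0$ for $h<k\leq2d$.

Let $z=T_d/T_{d-1}$ and $b=T_dz^{-d}$. We show by downward induction that $T_p=bz^p$ for $1\leq p\leq d$. This holds for $p=d$ and $p=d-1$. Suppose it holds for $l<p\leq d$, where $1\leq l\leq d-2$, and put $k=d+l$. In \eqref{eq:Q}, every contributing pair other than $(d,l)$ and $(l,d)$ has $l<p,q<d$, and so has $T_pT_q=b^2z^k$. Therefore
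$$0=(b^2z^k-T_k)\,c_{jk}+2T_d(T_l-bz^l)\,a_{jd}a_{jl},\qquad j=1,2.$$
Since $\Delta_k\neq0$, we obtain $T_l=bz^l$ and $T_k=b^2z^k$, which completes the induction. The equations at $k=2d-1$ and $k=2d$ also give $T_k=b^2z^k$.

At $k=d$, only pairs with $p,q\geq1$ contribute, because $a_{j0}=0$. Hence $(b^2-b)z^dc_{1d}=0$ and $b=1$. Thus $T_k=z^k$ for $1\leq k\leq2d$, which is (ii) with $z=\rho^{-1}e^{\ii t_0}$.

If $h\leq d-2$, the equation at $k=d-1$ is also available. Only the pairs $(d,-1)$ and $(-1,d)$ remain in it, so
$$0=2(z^d\overline z-z^{d-1})\,a_{1d}\overline{a_{11}}.$$
This gives $|z|=1$. Then $\lambda*g_j^2=\kappa*f_j^2$, so $w=v$ and (i) follows.

\emph{Part (iii).} Define $g_j\in\cP_d$ by $\wh g_j(k)=\rho^{-|k|}a_{jk}$, so that $f_j=C_\rho*g_j$. The $k$th coefficient of $R_j=C_\rho*g_j^2-f_j^2$ is
$$\sum_{p+q=k}\big(\rho^{|k|}-\rho^{|p|+|q|}\big)\,\wh g_j(p)\wh g_j(q).$$
For $k\geq d$, all contributing pairs have $p,q\geq0$ and the sum vanishes. So $R_j\in\cP_{d-1}$. Put $w_j=v_j-\kappa*R_j\in\cP_h$. By \eqref{eq:curves}, $(g,\kappa*C_\rho,w)$ is equivalent to $(f,\kappa,v)$. As $\rho\to1$, $R_j\to0$ uniformly, so $w_j>0$ for $\rho$ near one. The translation-invariant quantity $\sum_j\|g_j\|_2^2$ is strictly monotone in $\rho$.

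\emph{Part (iv).} By (iii), we may assume $h<d$. We drop the index $j$. The map $(a_1,\ldots,a_d)\mapsto(c_k/a_k)_{h<k\leq d}$ is real analytic on the connected set $(\mathbb{C}\setminus\{0\})^d$. Outside a null set, its rank is maximal, hence locally constant, and $c_k\neq0$ for $d<k\leq2d$. Near such a point $f$, the fiber is a manifold of real dimension at least $2h\geq2$. The translates of a pattern form a curve, so every neighborhood of $f$ in the fiber meets infinitely many translation classes.

For $g$ in the fiber and close to $f$, let
$$\wh\lambda(k)=\wh\kappa(k)\,a_k/\wh g(k)\quad(0<|k|\leq d),\qquad\wh\lambda(k)=\wh\kappa(k)\,c_k/\wh{g^2}(k)\quad(d<|k|\leq2d),$$
and let $\wh\lambda(k)=\wh\kappa(k)$ otherwise. This changes the density of $\kappa$ by a uniformly small real function of average zero, so $\lambda$ is a probability measure. We have $\lambda*g=\kappa*f$. The function $w=v+\kappa*f^2-\lambda*g^2$ lies in $\cP_h$ by the choice of $g$ and $\lambda$. It is positive because it is uniformly close to $v$.
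\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
The first $J-1$ dimensions confine $T$ to sets of finite dimension, as in the method of determining modes \citep{foias}. The last dimension then removes the unwanted multipliers, by a covering argument in the style of \citet{sauer} and the decoupling inequality of \citet{costello}. Almost surely $a_{1k}\neq0$ for all $k\neq0$, and we assume this throughout. Events asserting the existence of a multiplier are projections of Borel sets, hence universally measurable, so Fubini's theorem applies to them.

\medskip\noindent\emph{Step 1: the squares dominate at high frequencies.} Put
$$\mathsf a_k^2=\sum_{j\leq J}|a_{jk}|^2,\qquad\mathsf c_k^2=\sum_{j<J}|c_{jk}|^2,\qquad\eta_k=\mathsf a_k/\mathsf c_k.$$
We show that $\eta_k\to0$ almost surely. Fix $k\geq3$, let $I=\{q:k/2<q<k\}$, and let $\mathcal H$ be generated by the $a_{jp}$ with $p\geq1$ and $p\notin I$. Up to an $\mathcal H$-measurable term, $c_{jk}$ equals
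$$2\sum_{q\in I}\big(a_{j,k-q}\,a_{jq}+a_{j,k+q}\,\overline{a_{jq}}\big).$$
Given $\mathcal H$, the $c_{jk}$ are thus independent Gaussian vectors of $\mathbb{R}^2$. The real-linear map $x\mapsto ax+b\overline x$ has determinant $|a|^2-|b|^2$. Also, $\det^{1/2}$ is superadditive on positive semidefinite $2\times2$ matrices, by Minkowski's inequality. So the conditional covariance of $c_{jk}$ satisfies $\det^{1/2}\geq2S_j$, where
$$S_j=\sum_{q\in I}\sigma_q^2\,\big||a_{j,k-q}|^2-|a_{j,k+q}|^2\big|.$$
The conditional density is then at most $(4\pi S_j)^{-1}$. With $\nu=\beta/(2J-2)\in(0,1)$, we get
$$\Pb(|c_{jk}|\leq u\mid\mathcal H)\leq\min(1,u^2/S_j)\leq(u^2/S_j)^\nu.$$

The ratio $S_j/\gamma_k^2$ is a convex combination, with weights $\sigma_q^2\sigma_{k-q}^2/\gamma_k^2$, of the variables
$$U_q=\big||a_{j,k-q}|^2-|a_{j,k+q}|^2\big|/\sigma_{k-q}^2.$$
Now $|a_{j,k-q}|^2/\sigma_{k-q}^2$ has a density bounded by one and is independent of $a_{j,k+q}$. Hence $\E U_q^{-\nu}\leq1+2/(1-\nu)$, and Jensen's inequality gives $\E S_j^{-\nu}\leq C\gamma_k^{-2\nu}$. The variables $\mathsf a_k,S_1,\ldots,S_{J-1}$ are $\mathcal H$-measurable and independent. So, for any $L>0$,
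$$\Pb(\mathsf c_k\leq L\mathsf a_k)\leq L^\beta\,\E\mathsf a_k^\beta\prod_{j<J}\E S_j^{-\nu}\leq C'L^\beta(\sigma_k/\gamma_k)^\beta.$$
The claim follows from \eqref{eq:smooth} and the Borel--Cantelli lemma.

\medskip\noindent\emph{Step 2: reduction to finite dimension.} For an integer $M\geq1$, let $\cT_M$ be the set of multipliers such that $\|Tf_j\|_\infty\leq M$ and $Q_k(T,f_j)=0$ for all $j<J$ and $|k|>M$. Equip it with the distance defined by
$$\delta(T,T')^2=\sum_{j<J}\|Tf_j-T'f_j\|_2^2.$$
This bounded metric space depends only on $f_1,\ldots,f_{J-1}$. For $T,T'\in\cT_M$, $j<J$ and $|k|>M$, the number $(T_k-T_k')c_{jk}$ is the $k$th coefficient of $(Tf_j)^2-(T'f_j)^2$. This function has norm at most $2M\|Tf_j-T'f_j\|_2$. By Step 1, we can choose $K\geq M$ with $\eta_k\leq1/(4M)$ for $k>K$. Parseval's identity gives
\begin{equation}\label{eq:tail}
\sum_{|k|>K}|T_k-T'_k|^2\mathsf a_k^2\leq\frac1{16M^2}\sum_{|k|>K}|T_k-T_k'|^2\mathsf c_k^2\leq\frac14\,\delta(T,T')^2.
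\end{equation}
This has two consequences.

(a) We have $\delta(T,T')^2\leq\frac43\sum_{|k|\leq K}|T_k-T'_k|^2\mathsf a_k^2$, and $|T_k|\leq M/|a_{1k}|$ for $k\neq0$. Hence there is a finite $D$ such that every subset of $\cT_M$ contains an $\epsilon$-net of itself with $O(\epsilon^{-D})$ points, as $\epsilon\to0$.

(b) We have $|T_k-T_k'|\leq\delta(T,T')/|a_{1k}|$ for $k\neq0$. With \eqref{eq:tail}, this bounds $\|(T-T')f_J\|_2$ by a finite random multiple of $\delta(T,T')$. Taking for $T'$ the multiplier supported at zero, which belongs to $\cT_M$, shows that $\|Tf_J\|_2$ is bounded on $\cT_M$. By \eqref{eq:Q} and the Cauchy--Schwarz inequality, each map $T\mapsto Q_k(T,f_J)$ is Lipschitz on $\cT_M$, with a finite random constant $\Lambda_k$.

The covering property in (a) concerns only $f_1,\ldots,f_{J-1}$. For almost every value of these patterns, it holds and (b) holds for almost every $f_J$. We fix such a value in the next step.

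\medskip\noindent\emph{Step 3: decoupling.} Let $\cD(T)=\{(p,q)\in\mathbb{Z}^2:T_pT_q\neq T_{p+q}\}$. Call a family $(p_r,q_r)_{r\leq n}$, with sums $k_r=p_r+q_r$, \emph{free} if
\begin{itemize}
\item the $2n$ numbers $|p_r|,|q_r|$ are distinct and non-zero, and all $|k_r|>M$;
\item the relation $k_r=\pm p_s\pm q_{s'}$ holds only when $s=s'=r$ and both signs are positive.
\end{itemize}
Fix $n>4D$. We show that, almost surely, if $T\in\cT_M$ and $Q_k(T,f_J)=0$ for all $|k|>M$, then $\cD(T)$ contains no free family of size $n$. By a countable union, it suffices to treat one free family and the set $\cT'$ of those $T\in\cT_M$ with $|T_{p_r}T_{q_r}-T_{k_r}|\geq\omega$ for all $r$, where $\omega>0$ is fixed.

Take one $T\in\cT'$. Let $x_r=a_{J,p_r}$ and $y_r=a_{J,q_r}$, which are $2n$ independent complex Gaussian variables. Condition on the coefficients of $f_J$ whose indices are not among the $\pm p_r,\pm q_r$, and write $F_r(x,y)=Q_{k_r}(T,f_J)$. By freeness, the only term of $F_r$ involving both $x$ and $y$, or their conjugates, is $2(T_{p_r}T_{q_r}-T_{k_r})x_ry_r$. For independent copies $x'$ and $y'$, we therefore have
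\begin{equation}\label{eq:diff}
F_r(x,y)-F_r(x',y)-F_r(x,y')+F_r(x',y')=2(T_{p_r}T_{q_r}-T_{k_r})(x_r-x'_r)(y_r-y'_r).
\end{equation}
Let $G(x,y)$ be the event $\max_r|F_r(x,y)|\leq\epsilon$. Two applications of the Cauchy--Schwarz inequality, followed by \eqref{eq:diff}, give
\begin{align*}
\Pb(G(x,y))^4&\leq\Pb\big(G(x,y)\cap G(x',y)\cap G(x,y')\cap G(x',y')\big)\\
&\leq\prod_{r\leq n}\Pb\big(|x_r-x_r'|\,|y_r-y_r'|\leq2\epsilon/\omega\big)\leq C\epsilon^n.
\end{align*}
The last bound is Markov's inequality, since $|x_r-x'_r|^{-1}$ and $|y_r-y'_r|^{-1}$ are integrable. The constant depends neither on $T$ nor on the conditioning. So, unconditionally and uniformly over $T\in\cT'$,
$$\Pb\big(\max_r|Q_{k_r}(T,f_J)|\leq\epsilon\big)\leq C'\epsilon^{n/4}.$$

Take an $\epsilon$-net of $\cT'$ as in (a). Suppose that $\max_r\Lambda_{k_r}\leq L$ and that some $T\in\cT'$ satisfies $Q_{k_r}(T,f_J)=0$ for all $r$. Then a point of the net satisfies these equations to within $L\epsilon$. This has probability $O(\epsilon^{n/4-D})$. Letting $\epsilon\to0$ and then $L\to\infty$ proves the claim. It holds almost surely for all $M$ at once.

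\medskip\noindent\emph{Step 4: the set $\cD(T)$ lies on finitely many lines.} Let $T$ be as in the lemma. Choose $M$ such that $T\in\cT_M$ and $Q_k(T,f_J)=0$ for $|k|>M$. By Step 3, $\cD(T)$ contains a maximal finite free family, possibly empty. Adding any $(p,q)\in\cD(T)$ to it must create one of finitely many forbidden equalities. Each of these is a non-trivial affine equation in $(p,q)$, because the only relation in which the new variables cancel is the permitted one, $p+q=p+q$. Hence $\cD(T)$ lies on finitely many lines.

\medskip\noindent\emph{Step 5: conclusion.} We first argue as for almost additive functions \citep{debruijn}. By Step 4, there is $R$ such that, for each $|p|>R$, we have $T_pT_q=T_{p+q}$ for all but finitely many $q$. If $T_p=0$ for one such $p$, then $T$ has finite support. Otherwise, take $p_0>R$ and $z=T_{p_0+1}/T_{p_0}$. For large $q$,
$$T_{p_0}T_{q+1}=T_{p_0+q+1}=T_{p_0+1}T_q,$$
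so $T_{q+1}=zT_q$. For any $|p|>R$, taking $q$ large gives $T_p=T_{p+q}/T_q=z^p$. Since $T_{-p}=\overline{T_p}$, we have $|z|=1$.

Replacing $T_k$ by $z^{-k}T_k$ multiplies $Q_k$ by $z^{-k}$, so we may assume $z=1$. Then $Tf_1=f_1+\phi$ with $\phi\in\cP_R$. For all large $k$,
$$0=Q_k(T,f_1)=2\sum_{|l|\leq R}\wh\phi(l)\,a_{1,k-l}.$$
If $\phi\neq0$, the Hankel determinant $\det(a_{1,k+l+l'})_{0\leq l,l'\leq2R}$ vanishes for large $k$. For $k\geq1$ this determinant is a non-zero polynomial, since it contains the monomial $\pm a_{1,k+2R}^{2R+1}$. Almost surely, none of these countably many determinants vanishes. Hence $\phi=0$, and $T_k=1$ for all $k$ because $a_{1k}\neq0$ for $k\neq 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:infinite}]
Let $f$ satisfy the conclusion of Lemma~\ref{lem:rigid}, and let $h$ bound the degrees of all $v_j$ and $w_j$. Then \eqref{eq:red} holds for every $k\neq0$. It defines a multiplier without zeros such that $Tf_j=g_j$ is bounded and $Q_k(T,f_j)=0$ for $|k|>h$. So $T_k=e^{\ii kt_0}$. This gives $g=f(\cdot+t_0)$ and $\lambda=\kappa*\delta_{t_0}$, and \eqref{eq:curves} gives $w=v$.
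\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:baire}]
For integers $h\geq0$ and $M\geq1$, let $\mathcal B_{h,M}$ be the set of $C^r$ patterns $f$ for which there is an $M$-Lipschitz pattern $g$ such that
\begin{itemize}
\item $|\wh g_1(h+1)|\geq1/M$ and $\inf_{t_0}\|g-f(\cdot+t_0)\|_\infty\geq1/M$;
\item $A_k(f)$ and $A_k(g)$ are linearly dependent over $\mathbb{C}$ for every $k\geq1$.
\end{itemize}
These conditions pass to uniform limits, so $\mathcal B_{h,M}$ is closed by the Arzel\`a--Ascoli theorem.

Suppose that $f\in\mathcal B_{h,M}$ satisfies the conclusion of Lemma~\ref{lem:rigid}. Since $A_k(f)\neq0$, we can write $A_k(g)=T_kA_k(f)$ for a multiplier with $T_{h+1}\neq0$. Then $g=Tf$, and $Q_k(T,f_j)=0$ for $|k|>h$. As $T$ is not a translation, its support has a largest element $n\geq h+1$. But then $Q_{2n}(T,f_1)=T_n^2a_{1n}^2\neq0$, a contradiction.

So $\mathcal B_{h,M}$ is null for the law \eqref{eq:gauss} with $\mu=0$ and $\sigma_k=e^{-k^2}$. This law charges every ball of the space of $C^r$ patterns, since trigonometric polynomials are dense there. Hence $\mathcal B_{h,M}$ is nowhere dense. Remove all these sets, and all the sets $\{a_{1k}=0\}$ with $k\geq1$. What remains is a dense $G_\delta$. For $f$ in it, let $(g,\lambda,w)$ be equivalent to $(f,\kappa,v)$, with $g$ Lipschitz and $v_j,w_j\in\cP_h$. By \eqref{eq:red}, $\wh g_1(h+1)\neq0$ and the dependence condition holds. If $g$ were not a translate of $f$, then $f$ would lie in some $\mathcal B_{h,M}$. So $g=f(\cdot+t_0)$ and $T_k=e^{\ii kt_0}$, and we conclude as above.
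\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $\vartheta_k=1/\wh\kappa(k)$. For $h<k\leq2d$, \eqref{eq:curves} gives
\begin{equation}\label{eq:theta}
\vartheta_ku_{jk}=c_{jk}=\sum_{p+q=k,\ |p|,|q|\leq d}\vartheta_p\vartheta_q\,y_{jp}y_{jq}.
\end{equation}
Define $\zeta=\vartheta_d/\vartheta_{d-1}$, $\alpha=\vartheta_d\zeta^{-d}$ and $x_p=\vartheta_p/(\alpha\zeta^p)$ for $1\leq p\leq d$. These numbers are non-zero, and $x_d=x_{d-1}=1$. We check that they are the ones computed by the procedure.

For $k=d+l$ with $1\leq l\leq d-2$, the identity $u_{2k}c_{1k}-u_{1k}c_{2k}=0$ becomes $\sum_{p=l}^dx_px_{k-p}B_k(p)=0$. Since
$$B_k(l)=B_k(d)=\wh\kappa(k)\wh\kappa(d)\wh\kappa(l)\Delta_k\neq0,$$
this is Step 1. At $k=d$, \eqref{eq:theta} reads $\alpha\zeta^du_{1d}=c_{1d}=\alpha^2\zeta^dE_d$. So $E_d\neq0$ and $\alpha=u_{1d}/E_d$. At $k=d-1$, it reads
$$u_{1,d-1}-\alpha E_{d-1}=2|\zeta|^2y_{1d}\,\overline{\alpha x_1y_{11}}\neq0.$$
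Together with $\alpha\zeta x_1=\vartheta_1>0$, this gives Step 2. Step 3 follows from \eqref{eq:curves}, and its denominators are non-zero by regularity. There are $O(Jd)$ sums with $O(d)$ terms and $O(d)$ sums with $J$ terms, which gives the operation count.

No denominator, and no quantity whose modulus or argument is taken in Step 2, vanishes at the true curves. The output is therefore a smooth function of the inputs near their true values. The two least squares fits are polynomial functions of the averages over cycles of $X_j(t)$ and $X_j(t)^2$ at the grid points. At the expectations of these averages, they return $m_j\in\cP_d$ and $s_j\in\cP_{2d}$ exactly, because the grid has at least $4d+1$ points. The central limit theorem and the delta method complete the proof.
\end{proof}

\end{document}
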